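# Estimating One Component of a Multi-View Mixture When the Others Are Arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods of moments for multi-view mixtures assume that all component means are linearly independent. One dependence, even among components of no interest, voids the guarantee for every component. This work shows that non-degeneracy is needed only for the component being estimated. Suppose a component has weight $w$, and its means in two views lie at distances $\rho_1$ and $\rho_2$ from the spans of the other means. Put $\theta=w\rho_1\rho_2$. From $N$ bounded samples, a polynomial-time algorithm returns $O(1/\theta)$ vectors, one of which is within $O(\log(2/\theta)/(\theta\sqrt N))$ of the component's mean in a third view. The other components may be linearly dependent, arbitrarily rare, and infinite in number. A list is unavoidable, its length has the optimal order, and the rate $1/(\theta\sqrt N)$ is already necessary for two components.

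## 1 Introduction

In a multi-view mixture, several observed vectors are conditionally independent given a hidden label. Anandkumar, Hsu and Kakade (2012), henceforth AHK, extended a technique of Chang (1996) to estimate the component means of such a model from moments of order three. They obtain the means from the eigenvalues of certain observable operators. Their method requires that, in each view, the means of all $k$ components be linearly independent.

This is a condition on the whole population. A corpus may contain a few distinctive topics together with an unknown number of rare, nearly redundant ones. The condition then fails, or holds with a uselessly small singular value. We therefore ask whether *a component that is itself non-degenerate can be estimated when nothing is assumed about the relations among the others.*

A finer perturbation analysis of the observable operators does not settle this. The degenerate components can create a Jordan block, and an exponentially small moment error can then move every eigenvalue far from the desired one (Section 3.2). Nor can those components be treated as noise, since they may make up most of the population.

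This work answers the question affirmatively, with an estimator that returns a short list. The error for a component is governed by its own weight and its own distances from the spans of the other means. It does not depend on the dimension, the number of components, the smallest mixing weight, or any eigenvalue gap.

The proof rests on two facts about approximate joint eigenvalues. First, any number of symmetric $p\times p$ matrices, commuting or not, have only $O(p^2)$ well-separated approximate joint eigenvalues, and these can be listed efficiently. Second, a regularized operator scaling reduces the indefinite and possibly singular pencils of a multi-view mixture to this symmetric problem. The running time is a polynomial of large degree, and no claim of practicality is made.

### 1.1 Related work

**Spectral methods and tensor decomposition.** Later analyses improved the robustness of the AHK approach or extended it to overcomplete models (Anandkumar et al., 2014; Bhaskara et al., 2014; Ma, Shi and Steurer, 2016). Their hypotheses concern the entire decomposition. Our rounding step adapts an idea of Ma, Shi and Steurer: a random Gaussian contraction singles out a given component with inverse-polynomial probability.

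**Recovering part of a model.** Guo et al. (2012) give conditions under which part of an exact tensor decomposition is unique. Ray et al. (2018) estimate one mixture component with the help of side information about it. List-decodable mean estimation (Charikar, Steinhardt and Valiant, 2017) allows an arbitrary remainder, but its error does not vanish as the sample grows. We know of no earlier polynomial guarantee with vanishing error under the hypothesis used here.

**Joint eigenvalues.** The closest result is due to He, Kressner and Plestenjak (2024). They estimate a simple joint eigenvalue of a perturbed commuting family with error $\kappa\epsilon+O(\epsilon^2)$, where $\kappa$ is the condition number of that eigenvalue. The remainder depends on the rest of the family. Our list attains the first-order term up to a logarithmic factor, with no remainder and no commutativity assumption (Section 4.2).

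The approximate eigenvalues of Section 2 form the quadratic pseudospectrum of Cerjan, Loring and Vides (2023). The fixed-point equation of Section 3.2 is the one studied by Helton, Rashid Far and Speicher (2007), and is a regularized form of operator scaling (Gurvits, 2004). The proof of Lemma 3.4 uses Fourier averaging in the manner of Bhatia, Davis and McIntosh (1983).

### 1.2 Outline

Section 2 treats topic models, where the operators can be made symmetric. Section 3 gives the general algorithm, the main theorem, and a lower bound. Section 4 contains two applications. Proofs not given in the text are in the appendix.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. For a tuple of matrices $A=(A_1,\dots,A_n)$, let $A(g):=\sum_i g_iA_i$ and
$$\|A\|_\flat:=\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\ \Big\|\sum_iA_i^\top A_i\Big\|\Big\}^{1/2}.$$
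A third-order tensor is identified with its tuple of slices, and $\|\cdot\|_\flat$ is at most its Frobenius norm. The symmetric dilation of a matrix is $\mathcal D(Q):=\begin{bmatrix}0&Q\\Q^\top&0\end{bmatrix}$. Dilation preserves $\|\cdot\|$ and $\|\cdot\|_\flat$.

A set is *$\Delta$-separated* if its pairwise distances are at least $\Delta$. The letter $C$ denotes an absolute constant. Running times count real arithmetic operations, Gaussian draws, and symmetric eigendecompositions.

## 2 Warm-up: topic models with arbitrarily many topics

### 2.1 Setting

A hidden variable $h$, with any distribution, selects a probability vector $\mu_h\in\mathbb R^d$. Three words $x_1,x_2,x_3$, encoded as coordinate vectors, are then drawn independently from $\mu_h$. The observable moments are
$$\mathrm{Pairs}=\mathbb E[\mu_h\mu_h^\top],\qquad \mathrm{Triples}_i=\mathbb E[\langle e_i,\mu_h\rangle\,\mu_h\mu_h^\top],\quad i\le d.$$
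We are given symmetric estimates satisfying
$$\|\widehat{\mathrm{Pairs}}-\mathrm{Pairs}\|\le\epsilon,\qquad\|\widehat{\mathrm{Triples}}-\mathrm{Triples}\|_\flat\le\epsilon.$$
Symmetrized empirical frequencies achieve $\epsilon=O(N^{-1/2})$ by Lemma C.2.

### 2.2 Observable operators and their approximate eigenvalues

For symmetric $p\times p$ matrices $B_1,\dots,B_n$ and $c\in\mathbb R^n$, put
$$L(c):=\sum_i(B_i-c_iI)^2 .$$
Call $c$ an *$\alpha$-eigenvalue* of $B$ if $\lambda_{\min}(L(c))\le\alpha^2$.

**Lemma 2.1.** *Let $\Omega:=\widehat{\mathrm{Pairs}}+2\epsilon I$ and $B_i:=\Omega^{-1/2}\,\widehat{\mathrm{Triples}}_i\,\Omega^{-1/2}$. Let $\|c\|\le1$, and let $u$ be a unit vector with $\theta:=\mathbb E\langle u,\mu_h\rangle^2>0$. Put*
$$s^2:=\theta^{-1}\,\mathbb E\big[\langle u,\mu_h\rangle^2\|\mu_h-c\|^2\big].$$
*Then $c$ is an $\alpha$-eigenvalue of $B$ for $\alpha=s+4\sqrt{\epsilon/\theta}$.*

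*Proof.* We have $\epsilon I\preceq\Omega-\mathrm{Pairs}\preceq3\epsilon I$, so $\|\Omega^{1/2}u\|^2\ge\theta$. The vector $(B_i-c_iI)\Omega^{1/2}u$ equals
$$\Omega^{-1/2}\,\mathbb E[\mu_hf_i]+\Omega^{-1/2}\big(\widehat{\mathrm{Triples}}_i-\mathrm{Triples}_i-c_i(\Omega-\mathrm{Pairs})\big)u,$$
where $f_i:=\langle u,\mu_h\rangle\langle e_i,\mu_h-c\rangle$. Since $\Omega\succeq\mathrm{Pairs}$, Cauchy–Schwarz gives $\|\Omega^{-1/2}\mathbb E[\mu_hf_i]\|^2\le\mathbb Ef_i^2$. Stacked over $i$, the first terms therefore have norm at most $s\sqrt\theta$. The second terms have norm at most $4\epsilon/\sqrt\epsilon$. Divide by $\|\Omega^{1/2}u\|$. ∎

If a topic $c$ has weight $w$ and distance $\rho>0$ from the span of the other topics, we can choose $u$ orthogonal to that span with $\theta=w\rho^2$ and $s=0$.

The remaining topics may produce many further approximate eigenvalues, and the $B_i$ may be far from commuting. The next lemma, which resembles the Johnson bound of coding theory, limits the number of essentially different ones.

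**Lemma 2.2.** *If $\Delta>\sqrt2\,\alpha$, then every $\Delta$-separated set of $\alpha$-eigenvalues of $B$ has at most $(2p)^{1/(1-2\alpha^2/\Delta^2)}$ elements. For $\Delta=2\alpha$, this is $4p^2$.*

*Proof.* Let $c_1,\dots,c_m$ be such a set, with $m\ge2$, and put $t:=2\ln(m)/\Delta^2$. For independent $g_1,\dots,g_q\sim\mathcal N(0,(t/q)I_n)$, define
$$U:=e^{\mathrm iB(g_1)}\cdots e^{\mathrm iB(g_q)},\qquad \chi_a:=e^{\mathrm i\langle c_a,\,g_1+\dots+g_q\rangle}.$$
The Gram matrix of the $\chi_a$ has entries $e^{-t\|c_a-c_b\|^2/2}$. Its off-diagonal entries are at most $1/m$, so its norm is at most $2$. Applying Bessel's inequality to each entry of the unitary matrix $U$ gives
$$\sum_a\|\mathbb E[\bar\chi_aU]\|_F^2\le2\,\mathbb E\|U\|_F^2=2p.$$

Now $\bar\chi_aU$ is a product of $q$ independent factors, each with mean $I-\frac t{2q}L(c_a)+O(q^{-2})$. As $q\to\infty$, its mean tends to $e^{-tL(c_a)/2}$, whose squared Frobenius norm is at least $e^{-t\alpha^2}$. Hence $m^{1-2\alpha^2/\Delta^2}=me^{-t\alpha^2}\le2p$. ∎

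The constant $\sqrt2$ is sharp. For $B=0$, the $n$ points $\alpha e_i$ are $\sqrt2\alpha$-separated $\alpha$-eigenvalues.

### 2.3 List estimator and its guarantee

> **Algorithm I.** Input: $B_1,\dots,B_n$, an accuracy $\alpha$, and a repetition count $M$.
>
> Start with $\mathcal L:=\{0\}$ and $R:=1$. While $R\ge12\alpha$:
>
> 1. Set $\sigma:=R/(24\sqrt{\ln 4p})$.
> 2. For each $c^0\in\mathcal L$, repeat the following $M$ times. Draw $y\sim\mathcal N(c^0,\sigma^2I)$, compute a unit eigenvector $\xi$ of $L(y)$ for its least eigenvalue, and record the candidate $(\xi^\top B_i\xi)_{i\le n}$.
> 3. Discard the candidates that are not $(R/6)$-eigenvalues.
> 4. Replace $\mathcal L$ by a maximal $(R/3)$-separated subset of the remaining candidates, and halve $R$.
>
> Return $\mathcal L$.

**Theorem 2.1.** *Pick $\alpha>0$ and $\delta\in(0,1)$. For a suitable $M$, Algorithm I runs in time polynomial in $p$, $n$, $\ln(2+1/\alpha)$ and $\ln(1/\delta)$, and returns at most $4p^2$ vectors. Any fixed $\alpha$-eigenvalue in the unit ball is within $12\alpha$ of one of them with probability at least $1-\delta$.*

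The proof is in Appendix A.

**On approximate non-degeneracy.** Lemma 2.1 does not require $s=0$, or even that $c$ be a topic. It applies whenever reweighting by the square of a linear function concentrates the topic distribution near $c$. A tight cluster of topics is one example.

**On the rate.** When $s=0$, the error is of order $\sqrt{\epsilon/\theta}$, which decays as $N^{-1/4}$. The next section restores the rate $N^{-1/2}$ and allows the views to have different distributions.

## 3 A componentwise method of moments for multi-view mixtures

### 3.1 General setting

Let $x_1,x_2,x_3\in\mathbb R^d$ be conditionally independent given $h$, with conditional means $\mu_{v,h}:=\mathbb E[x_v\mid h]$. The number $k$ of values of $h$ may be infinite, and its distribution may have a continuous part. A *component* is a value $j$ with $w_j:=\Pr[h=j]>0$. Define
$$\rho_{v,j}:=\operatorname{dist}\big(\mu_{v,j},\ \operatorname{span}\{\mu_{v,j'}:j'\ne j\}\big),\qquad\theta_j:=w_j\,\rho_{1,j}\,\rho_{2,j}.$$
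The AHK condition asks that $\rho_{v,j}>0$ for all $v$ and $j$. We only need $\theta_j>0$ for the component of interest.

The moments used are $P_{1,2}:=\mathbb E[x_1\otimes x_2]$ and $P_{1,2,3}:=\mathbb E[x_1\otimes x_2\otimes x_3]$. By conditional independence,
$$P_{1,2}=\mathbb E[\mu_{1,h}\mu_{2,h}^\top],\qquad P_{1,2,3}(e_i)=\mathbb E[\langle e_i,\mu_{3,h}\rangle\,\mu_{1,h}\mu_{2,h}^\top].\tag{1}$$

**Condition 3.1 (Scale and accuracy).** All conditional means have norm at most $1$. The given estimates satisfy $\|\hat P_{1,2}-P_{1,2}\|\le\epsilon$ and $\|\hat P_{1,2,3}-P_{1,2,3}\|_\flat\le\epsilon$.

Suppose $\|x_v\|\le1$ almost surely. By Lemma C.2, averages over $N$ independent samples satisfy the condition with probability at least $1-\delta$, for
$$\epsilon=\frac{1+\sqrt{2\ln(2/\delta)}}{\sqrt N}.$$

### 3.2 Observable moments and pencils

Let $P,T_1,\dots,T_n$ be symmetric $p\times p$ matrices. Call $c\in\mathbb R^n$ a *$(\theta,\epsilon)$-eigenvalue* of the pencil $(P;T)$ if some unit vector $z$ satisfies
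$$z^\top Pz\ge\theta,\qquad\sum_i\|(T_i-c_iP)z\|^2\le\epsilon^2.\tag{2}$$
The matrix $P$ may be indefinite or singular.

**Lemma 3.1.** *Assume Condition 3.1, and set $P:=\mathcal D(\hat P_{1,2})$ and $T_i:=\mathcal D(\hat P_{1,2,3}(e_i))$. If $\theta_j>0$, then $\mu_{3,j}$ is a $(\theta_j-\epsilon,\,2\epsilon)$-eigenvalue of $(P;T)$.*

*Proof.* For $v=1,2$, choose a unit vector $u_v$ orthogonal to the other means in view $v$, with $\langle u_v,\mu_{v,j}\rangle=\rho_{v,j}$. Put $c:=\mu_{3,j}$. By (1), each matrix $P_{1,2,3}(e_i)-c_iP_{1,2}$ has $u_1$ as a left null vector and $u_2$ as a right null vector. Also $u_1^\top P_{1,2}u_2=\theta_j$. Take $z:=(u_1,u_2)/\sqrt2$ and add the estimation errors, using $\|c\|\le1$. ∎

A $(\theta,\epsilon)$-eigenvalue need not be near any exact eigenvalue. For example, let the third view be scalar and put $a:=1/(2d-2)$. Give weight $a$ to each triple of means $(e_i,e_i,0)$ with $i\le d$. Give weight $a/2$ to each of $(e_i,e_{i+1},1)$ and $(-e_i,e_{i+1},-1)$ with $2\le i<d$. The component $(e_1,e_1,0)$ has $\theta_1=a$, and the observable operator is
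$$P_{1,2,3}P_{1,2}^{-1}=\sum_{2\le i<d}e_ie_{i+1}^\top.$$
Adding $\tau(e_1e_2^\top+e_de_1^\top)$ moves all its eigenvalues to modulus $\tau^{2/d}$.

We therefore search for approximate eigenvalues directly, by repeatedly improving a guess. Fix $\theta,\epsilon>0$, write $\epsilon_0:=\epsilon/\theta$, and let $r$ be the number of eigenvalues of $P$ exceeding $\theta/4$. We assume $r\ge1$, since otherwise (2) has no solution.

Given a guess $c^0$, set $D_i:=(T_i-c^0_iP)/\epsilon$ and $\mathcal S(W):=\sum_iD_iWD_i$. We seek a matrix $0\prec W\preceq I$ with
$$(1+\gamma)^{-1}W^{-1}\preceq I+\mathcal S(W)\preceq(1+\gamma)W^{-1}.\tag{3}$$
This scaling turns the *direction* from $c^0$ to a solution of (2) into an approximate eigenvalue in the sense of Section 2.

**Lemma 3.2.** *Let $\gamma\in(0,1]$ and $b:=\|\mathcal S(I)\|$.*

1. *Starting from $I$, the iteration $W\mapsto(I+\mathcal S(W))^{-1}$ satisfies (3) after $\lceil(1+b)\ln((1+b)/\gamma)\rceil$ steps.*
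2. *Assume (3), and let $B_i:=W^{1/2}D_iW^{1/2}$. Suppose $c^0+K\epsilon_0e$ is a $(\theta,\epsilon)$-eigenvalue, where $\|e\|=1$ and $2\le K\le1/\gamma$. Then $e$ or $-e$ is a $(4/\sqrt K)$-eigenvalue of $B$.*

Algorithm I can thus reduce an error of $K\epsilon_0$ to $O(\sqrt K\epsilon_0)$, at the cost of replacing one guess by polynomially many. To repeat this step we must prune the guesses, which we do with a convex relaxation of (2).

Call $c$ *$R$-plausible* if there are $p\times p$ matrices $X,E_1,\dots,E_n$ such that
$$\|X\|_F\le1,\qquad\operatorname{tr}(X^\top PX)\ge\theta/2,\qquad\sum_iE_iE_i^\top\preceq R^2I,$$
$$\sum_i\|(T_i-c_iP)X-PXE_i\|_F^2\le\epsilon^2 .$$

**Lemma 3.3.** *There is a polynomial-time test that accepts every point within $R$ of a $(\theta,\epsilon)$-eigenvalue, and accepts only $R$-plausible points.*

**Lemma 3.4.** *If $R\ge\epsilon_0$, then every $250R\sqrt{\ln4r}$-separated set of $R$-plausible points has fewer than $4r$ elements.*

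### 3.3 Main result: estimation procedure and error bound

> **Algorithm II.** Input: $(P;T)$, $\theta$ and $\epsilon$.
>
> Start with $\mathcal L:=\{0\}$ and $R:=1$. While $R\ge10^9\epsilon_0\ln4r$:
>
> 1. For each $c^0\in\mathcal L$, compute the matrices $B_i$ of Lemma 3.2 with $\gamma:=\epsilon_0/R$.
> 2. For each such $c^0$ and each integer $K\in[2,R/\epsilon_0]$, run Algorithm I on $B$ with $\alpha:=4/\sqrt K$. The candidates are the points $c^0$ and $c^0\pm K\epsilon_0e'$, where $e'$ ranges over the output.
> 3. Apply the test of Lemma 3.3 to each candidate, with radius $R':=R/(600\sqrt{\ln4r})$.
> 4. Replace $\mathcal L$ by a maximal $(5R/12)$-separated set of accepted candidates, and halve $R$.
>
> Return $\mathcal L$.

**Theorem 3.1.** *Pick $\delta\in(0,1)$. Algorithm II runs in time polynomial in $p$, $n$, $(\|P\|+\|T\|_\flat)/\epsilon$ and $\ln(1/\delta)$, and returns fewer than $4r$ vectors. Any fixed $(\theta,\epsilon)$-eigenvalue in the unit ball is within $C\ln(4r)\,\epsilon/\theta$ of one of them with probability at least $1-\delta$.*

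Combining this with Lemma 3.1 gives the main result.

**Theorem 3.2.** *Assume Condition 3.1. Pick $\theta\in(0,1]$ and $\delta\in(0,1)$, and let $\bar r:=\min\{k,16/\theta\}$. There is an algorithm that takes $\hat P_{1,2}$, $\hat P_{1,2,3}$, $\epsilon$, $\theta$ and $\delta$, runs in time polynomial in $d$, $1/\epsilon$ and $\ln(1/\delta)$, and returns a list $\mathcal L$ of at most $4\bar r$ vectors. With probability at least $1-\delta$, every component $j$ with $\theta_j\ge\theta$ satisfies*
$$\min_{\hat\mu\in\mathcal L}\|\hat\mu-\mu_{3,j}\|\le C\,\ln(4\bar r)\,\frac\epsilon\theta .$$

The algorithm does not need to know $k$. Running it for $\theta=1,\frac12,\frac14,\dots$ down to $\epsilon$ estimates each component at the rate given by its own $\theta_j$. The following lower bound shows that this is the right parameter.

**Proposition 3.1.** *Let $0<\theta\le1/128$, and consider any estimator that maps $N$ samples to at most $m$ vectors. There is a model with $k=d=2$, $\|x_v\|=1$ and $\theta_1\ge\theta$ under which, with probability at least $1/4$, every returned vector is at distance at least*
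$$\frac1{6m}\min\Big\{\frac18,\ \frac1{20\,\theta\sqrt N}\Big\}$$
*from $\mu_{3,1}$.*

**On optimality.** For bounded $k$, the error in Theorem 3.2 is therefore optimal up to a constant among lists of the same length. We do not know whether the logarithm is necessary for large $k$, or whether much longer lists permit a better rate. The list length has the optimal order: $k$ equally weighted components with means $(e_j,e_j,e_j)$ all have $\theta_j=1/k$. Appendix D shows that spurious entries cannot be avoided, and that both $\rho_{1,j}$ and $\rho_{2,j}$ must be positive.

**On the non-degenerate case.** Suppose the mean matrices $M_v$ have rank $k$, and let $\kappa(M_1)$ be the condition number of $M_1$. With $u_2$ as in Lemma 3.1,
$$\sigma_k(P_{1,2})\le\|P_{1,2}u_2\|=\theta_j\|\mu_{1,j}\|/\rho_{1,j}\le\theta_j\,\kappa(M_1).$$
So every mean is estimated to within $O(\ln(4k)\,\kappa(M_1)\,\epsilon/\sigma_k(P_{1,2}))$. The AHK bound contains $k^5\kappa(M_1)^4/\sigma_k(P_{1,2})^2$ and the inverse of the least distance between columns of $M_3$. Their estimator does, however, return exactly $k$ vectors.

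**On the other parameters.** If $\rho_{3,j}>0$ as well, permuting the views gives lists for $\mu_{1,j}$ and $\mu_{2,j}$. The weight $w_j$ is a $(\rho_{1,j}\rho_{2,j},0)$-eigenvalue of $(\mathcal D(\mu_{1,j}\mu_{2,j}^\top);\mathcal D(P_{1,2}))$. It can then be listed by applying Theorem 3.1 to estimates of this pencil.

## 4 Applications

### 4.1 Hidden Markov models

Let $h$ be the hidden state at time $t$, and let $x_3$ be the observation at that time. Let $x_1$ and $x_2$ be feature vectors of the earlier and of the later observations, with all three views bounded in norm by $1$. As AHK observe, past, present and future are conditionally independent given $h$.

Theorem 3.2 therefore recovers, from independent sequences, the emission mean of any state whose expected past and future features lie outside the spans of those of the other states. The transition and emission matrices may both be rank-deficient, and the state space may be infinite.

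### 4.2 Joint eigenvalues of non-symmetric matrices

Suppose real $d\times d$ matrices $A_1,\dots,A_n$ have a common right eigenvector $v$ and a common left eigenvector $u$ for the same joint eigenvalue $c$. Assume that $u$ and $v$ are real unit vectors with $u^\top v\ge1/\kappa$, and that $\|c\|\le1$.

If $\|\hat A-A\|_\flat\le\epsilon$, then $c$ is a $(1/\kappa,\epsilon)$-eigenvalue of the pencil with $P=\mathcal D(I)$ and $T_i=\mathcal D(\hat A_i)$. Theorem 3.1 gives fewer than $4d$ points, one of which is within $C\kappa\epsilon\ln4d$ of $c$. This holds for every $\epsilon$. The $A_i$ need not commute or be diagonalizable.

## References

- A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- A. Anandkumar, D. Hsu and S. M. Kakade. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.
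- A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.
- R. Bhatia, C. Davis and A. McIntosh. Perturbation of spectral subspaces and solution of linear operator equations. *Linear Algebra Appl.*, 1983.
- A. Cerjan, T. A. Loring and F. Vides. Quadratic pseudospectrum for identifying localized states. *J. Math. Phys.*, 2023.
- J. T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Math. Biosci.*, 1996.
- M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 2017.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- X. Guo, S. Miron, D. Brie and A. Stegeman. Uni-mode and partial uniqueness conditions for CANDECOMP/PARAFAC of three-way arrays with linearly dependent loadings. *SIAM J. Matrix Anal. Appl.*, 2012.
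- L. Gurvits. Classical complexity and quantum entanglement. *J. Comput. Syst. Sci.*, 2004.
- H. He, D. Kressner and B. Plestenjak. Randomized methods for computing joint eigenvalues, with applications to multiparameter eigenvalue problems and root finding. arXiv:2409.00500, 2024.
- J. W. Helton, R. Rashid Far and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *IMRN*, 2007.
- T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
- A. Ray, J. Neeman, S. Sanghavi and S. Shakkottai. The search problem in mixture models. *JMLR*, 2018.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Appendix A Analysis of Algorithm I

Fix an $\alpha$-eigenvalue $c$ in the unit ball, and a unit vector $z$ with $z^\top L(c)z\le\alpha^2$. We maintain the invariant that some $c^0\in\mathcal L$ is within $R$ of $c$. It holds initially.

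Consider one round. Call $y$ *good* if every unit eigenvector $\xi$ for the least eigenvalue of $L(y)$ satisfies $\xi^\top L(c)\xi\le R^2/36$.

First suppose that $y=c+\sigma g$ with $g$ standard Gaussian. Put $A_i:=B_i-c_iI$, so that
$$L(y)=L(c)-2\sigma A(g)+\sigma^2\|g\|^2I.$$
By Lemma C.1 with $\tau=1/(2\sigma)$, with probability at least $3/4$,
$$2\sigma A(g)\preceq\tfrac12L(c)+4\sigma^2\ln(4p)\,I .$$
By symmetry, $z^\top A(g)z\ge0$ with probability at least $1/2$. When both events hold, the minimality of $\xi$ gives
$$\tfrac12\xi^\top L(c)\xi-4\sigma^2\ln4p\le\xi^\top\big(L(c)-2\sigma A(g)\big)\xi\le z^\top\big(L(c)-2\sigma A(g)\big)z\le\alpha^2 .$$
Since $\alpha\le R/12$ and $8\sigma^2\ln4p=R^2/72$, the point $y$ is then good. So the good set has probability at least $1/4$ under $\mathcal N(c,\sigma^2I)$.

The algorithm samples from $\mathcal N(c^0,\sigma^2I)$ instead. Under this law, the likelihood ratio of the former Gaussian has second moment
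$$e^{\|c-c^0\|^2/\sigma^2}\le(4p)^{576}.$$
By Cauchy–Schwarz, each draw is good with probability at least $(4p)^{-576}/16$. Take $M:=\lceil16(4p)^{576}\ln(J/\delta)\rceil$, where $J$ is the number of rounds. Then some draw is good except with probability $\delta/J$.

Let $c'$ be the candidate from a good draw. Since $c_i'=\xi^\top B_i\xi$,
$$\xi^\top L(c')\xi+\|c'-c\|^2=\xi^\top L(c)\xi\le R^2/36 .$$
Thus $c'$ survives Step 3 and is within $R/6$ of $c$. By maximality, the new list has a point within $R/6+R/3=R/2$ of $c$. By Lemma 2.2, it has at most $4p^2$ elements. A union bound over the rounds proves Theorem 2.1. ∎

## Appendix B Proofs from Section 3

### B.1 Proof of Lemma 3.2

Write $W\sim_\beta W'$ if $W\preceq(1+\beta)W'$ and $W'\preceq(1+\beta)W$. This relation is preserved by inversion. All iterates satisfy $0\prec W_t\preceq I$, and $W_0\sim_bW_1$.

Let $q:=b/(1+b)$. If $0\prec W'\preceq I$, then $\mathcal S(W')\preceq bI$, and so $\mathcal S(W')\preceq q(I+\mathcal S(W'))$. Hence $W\preceq(1+\beta)W'$ implies
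$$I+\mathcal S(W)\preceq I+(1+\beta)\mathcal S(W')\preceq(1+q\beta)\big(I+\mathcal S(W')\big).$$
By induction, $W_t\sim_{bq^t}W_{t+1}$. Since $q^t\le e^{-t/(1+b)}$, the first claim follows.

For the second claim, (3) gives
$$\sum_iB_i^2=W^{1/2}\mathcal S(W)W^{1/2}\preceq(1+\gamma)I.\tag{4}$$
An orthogonal change of coordinates in $\mathbb R^n$ leaves $\mathcal S$ unchanged, so we may assume $e=e_1$. Let $z$ be as in (2). Then
$$z^\top D_1z\ge K-1,\qquad\sum_{i\ge2}\|D_iz\|^2\le1 .$$

Put $y:=W^{-1/2}z$, so that $B_iy=W^{1/2}D_iz$. By (3) and $W\preceq I$,
$$\frac{\|y\|^2}{1+\gamma}\le z^\top(I+\mathcal S(W))z=1+\sum_i\|B_iy\|^2\le2+\|B_1y\|^2 .$$
By (4), we also have $K-1\le y^\top B_1y\le(1+\gamma)\|y\|^2$. Using $\gamma\le1/K$ and $K\ge2$, we obtain
$$\|B_1\|^2\ge\frac{\|B_1y\|^2}{\|y\|^2}\ge1-\gamma-\frac{2(1+\gamma)}{K-1}\ge1-\frac7K .$$
In particular, $\|B_1\|\ge1-7/K$.

Let $\xi$ be a unit eigenvector of $B_1$ with eigenvalue $\pm\|B_1\|$. With the same sign, (4) gives
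$$\xi^\top L(\pm e_1)\xi\le(1+\gamma)-2\|B_1\|+1\le15/K .\qquad∎$$

### B.2 Proof of Lemma 3.3

Given $c$, let $F_i:=[\,T_i-c_iP\mid-P\,]$. Consider the semidefinite program that maximizes $\operatorname{tr}(PH)$ over matrices $H,C_i,V_i$, subject to
$$\Gamma_i:=\begin{bmatrix}H&C_i^\top\\C_i&V_i\end{bmatrix}\succeq0,\quad\operatorname{tr}H\le1,\quad\sum_iV_i\preceq R^2H,\quad\sum_i\operatorname{tr}(F_i\Gamma_iF_i^\top)\le\epsilon^2 .$$
The feasible set is bounded. It contains a ball of inverse-polynomial radius about the point $H=aI$, $C_i=0$, $V_i=\frac{aR^2}{2n}I$, for a suitably small $a$. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) therefore finds, in polynomial time, a feasible point whose value is within $\theta/2$ of the optimum. The test accepts if this value is at least $\theta/2$.

Suppose $c+f$ satisfies (2) with vector $z$, where $\|f\|\le R$. Then $H=zz^\top$, $C_i=f_iH$, $V_i=f_i^2H$ is feasible and has value at least $\theta$. So the test accepts.

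Conversely, take a feasible point of value at least $\theta/2$. Put $X:=H^{1/2}$ and $Y_i:=C_iX^\dagger$, where $\dagger$ denotes the pseudoinverse. Positivity of $\Gamma_i$ gives $Y_iX^\top=C_i$ and $Y_iY_i^\top\preceq V_i$. Hence
$$\begin{bmatrix}X\\Y_i\end{bmatrix}\begin{bmatrix}X\\Y_i\end{bmatrix}^\top\preceq\Gamma_i,\qquad\text{and so}\qquad\sum_i\|(T_i-c_iP)X-PY_i\|_F^2\le\epsilon^2 .$$
Moreover $\sum_iY_iY_i^\top\preceq R^2XX^\top$. It follows that $E_i:=X^\dagger Y_i$ satisfies $XE_i=Y_i$ and $\sum_iE_iE_i^\top\preceq R^2I$. Thus $c$ is $R$-plausible. ∎

### B.3 Proof of Lemma 3.4

Suppose there are $m=4r$ such points $c_1,\dots,c_m$, with witnesses $X_a$ and $E_{a,i}$. Set
$$X:=[X_1|\cdots|X_m],\qquad\Lambda_i:=\operatorname{blkdiag}_a(c_{a,i}I),\qquad E_i:=\operatorname{blkdiag}_a(E_{a,i}).$$
Then $T_iX=PX(\Lambda_i+E_i)+Z_i$, where $\sum_i\|Z_i\|_F^2\le m\epsilon^2$. Also $\|X\|_F^2\le m$.

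Write $X^\top PX=G+F$, where $G$ is block diagonal and $F$ has zero diagonal blocks. We show that $F$ is small, and then that this forces $P$ to have too many large eigenvalues.

**The off-diagonal part.** Let $\operatorname{off}$ delete the diagonal blocks of a matrix. This at most doubles the nuclear norm. The matrix $X^\top T_iX$ is symmetric, and comparing its off-diagonal blocks with those of its transpose gives
$$\Lambda_iF-F\Lambda_i=FE_i-E_i^\top F+\operatorname{off}(X^\top Z_i-Z_i^\top X).\tag{5}$$

Let $g$ be standard Gaussian in $\mathbb R^n$. For unit vectors $u$ and $v$,
$$\mathbb E\|uv^\top E(g)\|_*\le\Big(v^\top\sum_iE_iE_i^\top v\Big)^{1/2}\le R.$$
Expanding $F$ in its singular value decomposition gives $\mathbb E\|FE(g)\|_*\le R\|F\|_*$. The same bound holds for the transpose $E(g)^\top F$. In addition, $\mathbb E\|X^\top Z(g)\|_*\le\|X\|_F\,\mathbb E\|Z(g)\|_F\le m\epsilon$. So (5) implies
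$$\mathbb E\|\Lambda(g)F-F\Lambda(g)\|_*\le2R\|F\|_*+4m\epsilon .$$

Define $F_s:=\mathbb E[e^{\mathrm is\Lambda(g)}Fe^{-\mathrm is\Lambda(g)}]$. Differentiating in $s$ and using unitary invariance, we get
$$\|F-F_s\|_*\le s\,(2R\|F\|_*+4m\epsilon).$$
Take $s:=1/(100R)$. The $(a,b)$ block of $F_s$ is $e^{-s^2\|c_a-c_b\|^2/2}F_{ab}$, and separation makes the scalar factor at most $m^{-3}$ when $a\ne b$. Each block of $F$ has nuclear norm at most $\|F\|_*$, so $\|F_s\|_*\le\|F\|_*/m\le\|F\|_*/4$. Therefore
$$\|F\|_*\le\Big(\frac14+\frac1{50}\Big)\|F\|_*+\frac{m\epsilon}{25R}.$$
Since $R\ge\epsilon/\theta$, this yields $\|F\|_*\le0.08\,m\theta$.

**Counting eigenvalues.** Write $G=A+Q$, where
$$A:=X^\top\big(P-\tfrac\theta4I\big)X,\qquad Q:=\tfrac\theta4X^\top X-F .$$
The matrix $A$ has at most $r$ positive eigenvalues, and $\|Q\|_*\le0.33\,m\theta$. With eigenvalues in decreasing order, Weyl's inequality gives $\lambda_{r+i}(G)\le\lambda_i(Q)$. Hence
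$$\sum_{i>r}\max\{\lambda_i(G),0\}\le0.33\,m\theta .$$

On the other hand, the top $r$ eigenvalues of $G$ belong to at most $r$ of its diagonal blocks, and every block has trace at least $\theta/2$. The same sum is therefore at least $(m-r)\theta/2=0.375\,m\theta$. This is a contradiction. ∎

### B.4 Proof of Theorem 3.1

Fix a $(\theta,\epsilon)$-eigenvalue $c$ in the unit ball. We again maintain the invariant that some $c^0\in\mathcal L$ is within $R$ of $c$. The loop condition implies
$$R'\ge50\sqrt{R\epsilon_0}\ge50\epsilon_0 .$$

Write $c=c^0+K\epsilon_0e$ with $\|e\|=1$, so that $K\le R/\epsilon_0=1/\gamma$. If $K<2$, the candidate $c^0$ is within $R'$ of $c$. Otherwise, Lemma 3.2 and Theorem 2.1 apply to the call with the integer $\lfloor K\rfloor$. If that call succeeds, it returns a vector within $48/\sqrt{\lfloor K\rfloor}$ of $e$ or $-e$. Some candidate is then within
$$\epsilon_0\big(1+48\sqrt K\big)\le49\sqrt{R\epsilon_0}\le R'$$
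of $c$.

By Lemma 3.3, this candidate is accepted. The new list therefore has a point within $R'+5R/12\le R/2$ of $c$. Since $5R/12=250R'\sqrt{\ln4r}$, Lemma 3.4 shows that the new list has fewer than $4r$ elements.

Only one call to Algorithm I must succeed in each round. It suffices to give each call failure probability $\delta$ divided by the number of rounds. At termination $R<10^9\epsilon_0\ln4r$, which is the claimed error.

For the running time, (4) shows that every output of Algorithm I has norm at most $2$. Each round therefore moves a guess by at most $2R$, and all guesses have norm at most $4$. Consequently $b\le(\|T\|_\flat+4\|P\|)^2/\epsilon^2$. Also $1/\epsilon_0\le4\|P\|/\epsilon$, because $r\ge1$. Every step thus takes polynomial time. ∎

### B.5 Proof of Theorem 3.2

If $\theta<16\epsilon$, return $\{0\}$, whose error is at most $1\le16\epsilon/\theta$. Otherwise, form the pencil of Lemma 3.1. It has $\|P\|\le2$ and $\|T\|_\flat\le2$, and every $\mu_{3,j}$ with $\theta_j\ge\theta$ is a $(\theta/2,2\epsilon)$-eigenvalue. Run Algorithm II with these parameters.

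Here $r$ counts the singular values of $\hat P_{1,2}$ above $\theta/8$. It is at most the number of singular values of $P_{1,2}$ above $\theta/16$. By (1), the matrix $P_{1,2}$ has rank at most $k$ and nuclear norm at most $1$, so $r\le\bar r$. If $r=0$, no component qualifies and we return the empty list.

Since $\theta_j\le w_j$, at most $1/\theta$ components qualify. Apply Theorem 3.1 with failure probability $\delta\theta$, and take a union bound. ∎

### B.6 Proof of Proposition 3.1

Choose $t_0\ge1$ and $a_1,a_2\in(0,1]$ with $a_1a_2/(128t_0^2)=\theta$. Put $a_3:=1$ and $\beta_v:=a_v/(8t_0)$, so that $\beta_1\beta_2=2\theta$.

For $t\in[t_0,2t_0]$, let $\Pr[h=1]=1/(1+t^2)$. Set $\zeta:=t$ if $h=1$ and $\zeta:=-1/t$ if $h=2$. Then
$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2=1,\qquad\mathbb E\zeta^3=t-1/t.$$
Given $h$, draw independent signs $s_v$ with means $\beta_v\zeta$, and let $x_v:=(1,s_v)/\sqrt2$. A direct calculation gives
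$$\rho_{v,1}=\frac{\beta_v(t+1/t)}{\sqrt{2(1+\beta_v^2/t^2)}},\qquad\theta_1\ge\frac{\beta_1\beta_2}2=\theta,\qquad\mu_{3,1}=\frac{(1,\beta_3t)}{\sqrt2}.$$
Note that $w_1$, $\rho_{1,1}$ and $\rho_{2,1}$ have orders $t_0^{-2}$, $a_1$ and $a_2$, which can be chosen separately.

The law of the signs is
$$\Pr[s]=\frac18\Big(1+\sum_{u<v}\beta_u\beta_vs_us_v+(t-1/t)\,\beta_1\beta_2\beta_3\,s_1s_2s_3\Big).\tag{6}$$
Every outcome has probability at least $(3/8)^3>1/20$, because $|\beta_v\zeta|\le1/4$.

Let $\omega:=\min\{1/8,\,1/(20\theta\sqrt N)\}$. Take $2m$ equally spaced values of $t$ spanning the interval $[t_0,\,t_0+\omega/\beta_3]\subseteq[t_0,2t_0]$. Any two of the resulting laws differ by at most $\theta\omega/2$ on each outcome. Their $\chi^2$-divergence is thus at most $40\theta^2\omega^2\le1/(10N)$. By Pinsker's inequality, their $N$-fold products are within $1/4$ in total variation.

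The balls of radius $\omega/(6m)$ about the $2m$ values of $\mu_{3,1}$ are disjoint, so a list meets at most $m$ of them. Under the first model, some ball is therefore missed with probability at least $1/2$. Under its own model, that ball is missed with probability at least $1/4$. ∎

## Appendix C Probability inequalities

**Lemma C.1.** *Let $A_1,\dots,A_n$ be symmetric $p\times p$ matrices, let $g$ be standard Gaussian, and let $\tau>0$. With probability at least $3/4$,*
$$\tau A(g)\preceq\frac{\tau^2}2\sum_iA_i^2+\ln(4p)\,I.$$

*Proof.* Tropp (2012, Lemma 3.4) shows that independent random symmetric matrices satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{Y_i}\Big).$$
For $Y_i:=\tau g_iA_i-\tau^2A_i^2/2$ we have $\mathbb Ee^{Y_i}=I$, so the right side equals $p$. Apply Markov's inequality. ∎

**Lemma C.2.** *The average of $N$ i.i.d. random vectors of norm at most $1$ is within $(1+\sqrt{2\ln(1/\delta)})/\sqrt N$ of its mean with probability at least $1-\delta$.*

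*Proof.* The distance has expectation at most $1/\sqrt N$, and it changes by at most $2/N$ when one vector is replaced. Apply McDiarmid's inequality. ∎

## Appendix D Limits of three views

**Spurious entries are unavoidable.** Consider two-word topic models, and describe a topic by the probability $q$ of the first word. Compare the following two models:

- $q$ is uniform on $\{1/4,3/4\}$, as in AHK's example on second-order moments;
- $q$ takes the values $0,\,1/2,\,1$ with probabilities $1/8,\,3/4,\,1/8$.

In both, $(\mathbb Eq,\mathbb Eq^2,\mathbb Eq^3)=(1/2,\,5/16,\,7/32)$, so three-word documents have the same law. The first model is non-degenerate. Any procedure that finds its topics must also report them under the second model, where they are not near any topic.

A fourth word allows such entries to be screened out. The matrix
$$Q(c):=\mathbb E[(x_1\otimes x_2)\langle x_3-c,x_4-c\rangle]=\mathbb E[\|\mu_h-c\|^2\mu_h\mu_h^\top]$$
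is then observable. If no topic is within $\Delta$ of $c$, then $Q(c)-\Delta^2\,\mathrm{Pairs}\succeq0$. If instead $c$ is within $\Delta/2$ of a topic with weight $w$ and distance $\rho$ from the span of the others, this matrix has an eigenvalue at most $-\frac34\Delta^2w\rho^2$.

**Both auxiliary views must isolate the component.** Set $\beta_2=0$ in the construction of Appendix B.6. Then $w_1$, $\rho_{1,1}$ and $\rho_{3,1}$ stay bounded away from zero as $t$ varies, while $\rho_{2,1}=0$. The law (6) no longer depends on $t$, but $\mu_{3,1}$ ranges over a segment. No list of bounded length can therefore estimate it consistently.
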